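# A Necessary and Sufficient Condition for Last-Iterate Convergence of Adam and RMSProp with Polynomial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Shen, Jie, Zhang and Liu identified Adam with a weighted AdaGrad with momentum. For the base learning rate $\eta/\sqrt t$, they proved that all weights $w_t=t^p$, $p\ge0$, give the same guarantee for a randomly chosen iterate. We ask whether the iterates themselves converge when the gradients are exact. They do so on all smooth strongly convex objectives if and only if $p\le0$. For $p>0$ and momentum factor $\beta$, the behavior on $x^2/2$ is governed by
$$\nu=\frac13\Big(1+p-\frac{4\beta p}{(1-\beta)^2}\Big).$$
If $\nu<0$, almost no run converges, whatever the value of $\eta$. For $\beta=0.9$ this covers every $p>1/359$. If $\nu>0$, almost every convergent run has tail error of exact order $t^{-\min\{\nu,1/2\}}$. Without momentum we also prove that almost every run converges. In particular, RMSProp with $\theta_t=1-\alpha/t$ and $\alpha>1$ has the exact rate $t^{-\min\{\alpha/3,1/2\}}$ on this quadratic.

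## 1. Introduction

Consider the problem $\min_{x\in\mathbb R^d}f(x)$. Adam [1] and RMSProp take coordinate-wise steps $x_{t+1}=x_t-\eta_tm_t$ with $\eta_t=\alpha_t/\sqrt{v_t}$. Here $m_t$ averages past gradients, and $v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2$ averages their squares. Reddi et al. [2] showed that a constant $\theta_t$ can cause divergence. Their remedy was to keep $\Gamma_t=1/\eta_t-1/\eta_{t-1}$ non-negative.

Zou et al. [3] replaced this requirement with a sufficient condition **(SC)** on the schedule. For $\alpha_t=\eta/\sqrt t$, it admits $\theta_t=1-\alpha/t$ for every $\alpha>0$, whereas [4] needed $\alpha\le1$. In their weighted AdaGrad formulation it admits the increasing weights $t^p$, in contrast to the decreasing weights of NosAdam [5].

Their guarantee concerns an iterate drawn uniformly from the first $T$, but a user normally keeps the last one. This suggests a question: *what do increasing weights cost at the last iterate?* Three lines of work are relevant.

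**(C1) Averaged guarantees.** The bounds of [3, 6] control gradients on average over time. They allow rare excursions of constant size.

**(C2) Non-increasing learning rates.** The iterates of AdaGrad converge on smooth convex objectives that have a minimizer [7]. Its scalar version converges linearly under strong convexity [8]. These analyses use $\Gamma_t\ge0$, which increasing weights do not ensure.

**(C3) Dynamics with constant parameters.** With constant $\alpha_t$ and $\theta_t$, Adam has periodic orbits [9] and shows loss spikes [10, 11]. Cohen et al. [12] observed that it operates near the stability threshold of the frozen iteration. Fong and Yang [13] proved a restoring effect toward this threshold, and exhibited special runs that decay beyond it. Loh et al. [14] obtained trapping regions and period-two orbits for RMSProp. Constant parameters violate (SC), so these results do not answer our question.

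We study the schedules for which [3] obtains its best rate. Our contributions are as follows.

1. We show that $p\le0$ is necessary and sufficient for convergence of the iterates on all smooth strongly convex objectives, in any dimension and with any momentum factor.
2. For $p>0$ we find an explicit exponent that separates almost sure divergence from local convergence on a class of scalar objectives. It also determines the exact rate.
3. Without momentum, we prove this rate on $x^2/2$ from almost every initialization.

The energy in our local analysis has the form of the potential used by Damian, Nichani and Lee [15] for gradient descent at the edge of stability. It is conserved to leading order, and our results come from computing its drift at the next order.

## 2. Generic Adam with Polynomial Weights

Fix $\eta>0$, $\beta\in[0,1)$ and weights $w_t>0$. Throughout, $\alpha_t=\eta/\sqrt t$ and $g_t=\nabla f(x_t)$. Vector operations are coordinate-wise.

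**Algorithm 1 (Weighted AdaEMA [3]).** Choose $x_1\in\mathbb R^d$ and $v_0>0$. Set $m_0=0$, $W_0=1$ and $V_0=(v_0,\dots,v_0)$. For $t\ge1$, let
$$
\begin{aligned}
W_t&=W_{t-1}+w_t,& V_t&=V_{t-1}+w_tg_t^2,\\
m_t&=\beta m_{t-1}+(1-\beta)g_t,\qquad& x_{t+1}&=x_t-\alpha_tm_t/\sqrt{V_t/W_t}.
\end{aligned}
$$

By [3, Proposition 3], this is Generic Adam with $\theta_t=W_{t-1}/W_t$ and $v_t=V_t/W_t$. The case $\beta=0$ is RMSProp. "Almost every run" refers to Lebesgue measure on $(x_1,v_0)$, always with $m_0=0$.

### 2.1 Leaky AdaGrad Perspective

Put
$$A_t=\alpha_t\sqrt{W_t},\qquad u_t=\frac1{\eta_t}=\frac{\sqrt{V_t}}{A_t},\qquad \rho_t=\frac{A_{t-1}^2}{A_t^2},\qquad \chi_t=\frac{\alpha_t}{\sqrt{1-\theta_t}}.$$
Then, for $t\ge2$,
$$u_t^2=\rho_tu_{t-1}^2+g_t^2/\chi_t^2.\tag{1}$$
For $w_t=t^p$, we have $\chi_t\to\chi:=\eta/\sqrt{p+1}$ and $\rho_t\approx1-p/t$. Thus increasing weights give an AdaGrad whose accumulator loses a fraction $p/t$ at step $t$.

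## 3. Main Results

We use one restriction on the weights and two assumptions on the objective.

- **(R)** $w_{t+1}/w_t=1+p/t+O(t^{-2})$ for some $p>-1$.
- **(A1)** $f$ is strongly convex and its gradient is $L$-Lipschitz.
- **(A2)** $d=1$, and $f'$ is an odd rational function with $f'(x)=x+\lambda x^3+O(x^5)$ at $0$.

Restriction (R) covers $w_t=t^p$. It also covers $\theta_t=1-\alpha/t$ for large $t$, with $p=\alpha-1$. The normalization $f''(0)=1$ loses nothing, because rescaling $f$ amounts to rescaling $v_0$.

**Theorem 1 (Necessary and sufficient condition).** *Fix $d$, $\eta$, $\beta$ and weights satisfying (R). On objectives satisfying (A1), every run is bounded. All these runs converge to the minimizer if and only if $p\le0$. If $p>0$, there is such an objective, with condition number at most $17/8$, on which almost no run converges.*

**Remark 2.** Boundedness gives the gradient moment bound assumed in [3]. Hence Corollaries 10 and 12 of [3] apply to the divergent examples with their schedules. There is no contradiction, since those corollaries concern a random iterate.

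### 3.1 Convergence Rate of the Last Iterate

Define
$$c=\frac{2(1+\beta)}{1-\beta},\qquad \Lambda=\frac{2\lambda\chi^2}{c},\qquad \kappa=\frac{4\beta}{(1-\beta)^2}-1+\Lambda,\qquad \nu=\frac{1-\kappa p}{3}.\tag{2}$$
The number $c$ is the stability threshold for a frozen learning rate [12]. We write $\asymp$ for equality up to positive factors that are bounded above and below. These factors may depend on the run.

**Theorem 3.** *Assume (A1), (A2) and (R) with $p>0$. Almost every run has the following properties.*

1. *If $\nu<0$, then $\limsup_t|x_t|>0$.*
2. *If $0<\nu\le1/2$ and $x_t\to0$, then $\max_{T\le t\le2T}|x_t|\asymp T^{-\nu}$.*
3. *If $\nu>1/2$ and $x_t\to0$, then $\sqrt t\,|x_t|\to\chi\sqrt p/c$.*

*Moreover, if $\nu>0$, there is $\delta_0>0$ such that $x_t\to0$ whenever, at some time $T\ge1/\delta_0$,*
$$|\eta_T-c|<\delta_0,\qquad |m_T/m_{T-1}+1|<\delta_0,\qquad e^{-\delta_0T}<|x_T|<\delta_0.\tag{3}$$

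**Remark 4.** Condition (3) can be reached from $m_0=0$ after an AdaGrad warm-up. For large $T$, replace $\theta_t$ by $1-1/t$ for $2\le t<T$, which preserves (R). Then (3) holds on a non-empty open set of initializations.

Without momentum, the rate on the quadratic needs no convergence hypothesis.

**Theorem 5.** *Let $f(x)=x^2/2$ and $\beta=0$, and assume (R) with $p>0$. For almost every run,*
$$
\max_{T\le t\le2T}|x_t|\asymp T^{-(1+p)/3}\quad\text{if }p\le\tfrac12,\qquad\quad
\sqrt t\,|x_t|\to\frac\eta2\sqrt{\frac p{p+1}}\quad\text{if }p>\tfrac12.
$$

Taking $p=\alpha-1$ gives the RMSProp rate in the abstract. Theorems 3 and 5 apply coordinate by coordinate to separable objectives.

**Comparison between (SC) and $\Gamma_t\ge0$.** For $\theta_t=1-\alpha/t$, equation (1) shows that $\Gamma_t\ge0$ holds for all gradient sequences exactly when $\alpha\le1$. Zou et al. proved that a random iterate does not need this restriction. By Theorem 1, it is exactly the restriction that the last iterate needs.

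## 4. Increasing Weights: Insights for Divergence

This section is informal and is not used in the proofs.

**From the leaky AdaGrad perspective.** While the gradients are tiny, $\eta_t$ grows like $t^{p/2}$ and eventually exceeds $c$. The iterate then grows until a spike refills the accumulator. Convergence depends on whether successive spikes shrink.

**From the Weighted AdaEMA perspective.** For $\beta=0$ and $f=x^2/2$, the iteration preserves area in the coordinates $(V,\log|x|)$. Consider a cycle near time $t$ whose spike has height $h$. During it, $V$ varies by about $t^ph$ and $\log|x|$ by about $th^2$. Keeping the product constant gives $h\approx t^{-(1+p)/3}$. Momentum and a positive quartic term make this area grow, by the factor $t^{(\kappa+1)p}$. This leads to the exponent in (2).

## 5. Examples

The table evaluates the theorems for $f=x^2/2$. Its entries are not numerical experiments. Each holds for every $\eta>0$ and almost every run.

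| $\beta$ | $w_t$ | $\nu$ | Last iterate |
|---|---|---|---|
| $0$ | $t^{1/4}$ | $5/12$ | peaks of order $t^{-5/12}$ |
| $0$ | $t$ | $2/3$ | $\lvert x_t\rvert\sim\eta/\sqrt{8t}$ |
| $0.2$ | $t$ | $1/4$ | peaks of order $t^{-1/4}$, if convergent |
| $0.5$ | $t$ | $-2$ | does not converge |
| $0.9$ | $t^{0.01}$ | $-259/300$ | does not converge |

## 6. Conclusions

Polynomial weights share one guarantee for a random iterate but behave very differently at the last iterate. AdaGrad's constant weights are the boundary for convergence on all smooth strongly convex objectives.

Some cases remain open. Outside Theorem 5, we prove convergence for $\nu>0$ only locally. We do not settle $\nu=0$, or the rates for non-separable objectives. As in [3], the algorithm has no fixed additive constant in its denominator. Such a constant would eventually keep $\eta_t$ below the stability threshold.

## References

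[1] D. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[2] S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[3] F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. CVPR, 2019. arXiv:1811.09358.

[4] M. Mukkamala and M. Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. ICML, 2017.

[5] H. Huang, C. Wang and B. Dong. Nostalgic Adam. IJCAI, 2019.

[6] A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[7] C. Traoré and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. Operations Research Letters, 2021.

[8] Y. Xie, X. Wu and R. Ward. Linear convergence of adaptive stochastic gradient descent. AISTATS, 2020.

[9] S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. ICANN, 2019.

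[10] C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. MSML, 2021.

[11] Z. Bai et al. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805.

[12] J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484.

[13] Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.

[14] K. Loh, J. Mireles James, M. Tao and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.

[15] A. Damian, E. Nichani and J. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] S. Elaydi. *An Introduction to Difference Equations*, 3rd ed. Springer, 2005.

---

# Supplementary Material

Section A contains the lemmas, and Section B derives the main results from them.

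**Notations.** We write $\Delta z_t=z_{t+1}-z_t$. The positive constants $C$ (large) and $\gamma$ (small) may change between occurrences. Estimates are for large $t$.

Restriction (R) gives $w_t=\mathrm{const}\cdot t^p(1+O(1/t))$. Summation gives $t(1-\theta_t)\to p+1$, with error $O(1/t)$ if $p>0$ and $O(t^{-1}\log t)$ if $p=0$. Therefore
$$\chi_t\to\chi,\qquad \rho_t=1-\frac{p+o(1)}t,\qquad \sum_t(1-\rho_t)_+<\infty\ \text{ if }p\le0.\tag{4}$$
If $p>0$, then $(1-\theta_{t+1})/(1-\theta_t)=\theta_{t+1}w_{t+1}/w_t=1-1/t+O(t^{-2})$. Writing $\varepsilon_t^0=-\log\rho_t$, we obtain
$$\varepsilon^0_t=\frac pt+O(t^{-2}),\quad \frac{\varepsilon^0_{t+1}}{\varepsilon^0_t}=1-\frac1t+O(t^{-2}),\quad \frac{\chi_{t+1}}{\chi_t}=1+O(t^{-2}),\quad A_t^2\asymp t^p.\tag{5}$$

## A. Key Lemmas

The first proof combines the loss with a term linear in the preconditioner, as [14] does for constant parameters.

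**Lemma 6.** *Under (A1) and (R), every run is bounded. If $p\le0$, it converges to the minimizer.*

*Proof.* We suppress the coordinate index, and $\sum_k$ sums over coordinates. Since $w_ig_i^2\le V_t$ for $i\le t$,
$$|m_t|\le\sqrt{V_t}\sum_{i\le t}\beta^{t-i}w_i^{-1/2}\le C\sqrt{V_t/w_t}=C\chi_tu_t.$$
Thus $|\Delta x_t|\le C$. Smoothness and convexity [16, Theorem 2.1.5] give
$$f(x_{t+1})-f(x_t)\le\sum_k(g_t\Delta x_t+X_t),\qquad X_t=\Delta g_t\,\Delta x_t-\frac{(\Delta g_t)^2}{2L}.$$

Let $e_t=m_t^2/u_t$, $\pi_t=\min\{u_t,4L\}$ and $J_t=\pi_t-\min\{1,\sqrt{\rho_t}\}\pi_{t-1}\ge0$. We claim that
$$X_t\le e_t/4+C(J_t+J_{t+1}).$$
There are three cases.

- If $u_t\ge2L$, then $X_t\le L(\Delta x_t)^2/2\le e_t/4$.
- If $u_t<2L$ and $u_{t+1}\ge2u_t$, then $|\Delta g_t|\le Cu_{t+1}$ by (1). Hence $X_t\le C\pi_{t+1}\le2CJ_{t+1}$.
- Otherwise, $X_t\le e_t/4+2g_t^2/u_t+4g_{t+1}^2/u_{t+1}$. For $j=t,t+1$ we have $u_j=\pi_j$, so (1) gives $g_j^2/u_j\le2\chi_j^2J_j$.

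With $B=\beta/(2-2\beta)$, we have $g_tm_t\ge m_t^2+B(m_t^2-m_{t-1}^2)$. Also $1/u_t\le(1+o(1))/u_{t-1}$. Consequently $\mathcal E_t=f(x_{t+1})-\min f+(B+\frac12)\sum_ke_t$ satisfies
$$\mathcal E_t-\mathcal E_{t-1}\le-\tfrac14\sum_k(e_t+e_{t-1})+C\sum_k(J_t+J_{t+1}).$$
Since $g_t^2/u_t\le C(e_t+e_{t-1})$, strong convexity yields
$$\mathcal E_t\le\Big(1-\frac{\gamma}{1+\|u_t\|_\infty}\Big)\mathcal E_{t-1}+C\sum_k(J_t+J_{t+1}).\tag{6}$$

Now $J_t\le\pi_t-\pi_{t-1}+4L(1-\rho_t)_+$. Summing gives $\mathcal E_t=O(\log t)$. Hence $v_t=O(\log t)$ and $\|u_t\|_\infty=O(\sqrt{t\log t})$.

The sequence $\mathcal E_t-C\sum_k(\pi_t+\pi_{t+1})$ differs from $\mathcal E_t$ by a bounded amount. Its increments are at most $-\gamma\mathcal E_{t-1}/\sqrt{t\log t}+O(1/t)$, which is negative when $\mathcal E_{t-1}\ge1$. So $\mathcal E_t$ is bounded. If $p\le0$, then $\sum_tJ_t<\infty$ by (4), and (6) gives $\mathcal E_t\to0$. ∎

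**In Lemmas 7–11 we assume (A1), (A2), (R) and $p>0$.** Let $L_t=\int_0^1f''(x_t+s\Delta x_t)\,ds$. From $\Delta g_t=-\eta_tL_tm_t$ we get
$$m_{t+1}+b_tm_t+\beta m_{t-1}=0,\qquad b_t=(1-\beta)\eta_tL_t-(1+\beta).\tag{7}$$
Call a run *geometric* if $x_t=O(e^{-\gamma t})$ for some $\gamma>0$.

**Lemma 7.** *If $x_t\to0$ and the run is not geometric, then $\eta_t\to c$ and $m_t/m_{t-1}\to-1$.*

*Proof.* We have $g_t,m_t\to0$, $L_t\to1$ and $u_t^2\le u_{t-1}^2+Cg_t^2$.

Fix $0<u'<u''<1/c$. There is $b>1+\beta$ such that $b_t\ge b$ whenever $t$ is large and $u_t\le u''$. If this holds on $[i,j]$, summing $b|m_t|\le|m_{t+1}|+\beta|m_{t-1}|$ gives
$$(b-1-\beta)\sum_{t=i}^j|m_t|\le|m_{i-1}|+|m_{j+1}|.$$
Thus $\sum_{t=i}^{j+1}g_t^2\to0$ as $i\to\infty$, uniformly in $j$.

If $u_i\le u'$ at a sufficiently late time, it follows that $u_t\le u''$ forever. Then $M_t=\sup_{j\ge t}|m_j|$ satisfies $bM_t\le(1+\beta)M_{t-1}$, and the run is geometric. Hence $\liminf u_t\ge1/c$, and (1) gives $u_t/u_{t-1}\to1$.

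Next fix $1/c<u'<u''$. While $u_t\in[u',u'']$, the companion matrices of (7) lie in a compact family with spectral radii below $1$, and $\Delta b_t\to0$. So there is $n$ such that any $n$ consecutive late steps in this range halve $\|(m_t,m_{t-1})\|$. The sum of $g_t^2$ over such a stay therefore tends to zero. Thus $u_t$ crosses $[u',u'']$ upward only finitely often, and $u_t$ has a limit in $[1/c,\infty]$.

A finite limit above $1/c$ would make the run geometric. If the limit is infinite, then $\eta_t\to0$, and direct substitution shows that $n_t=|g_t|+\frac12|m_t-g_t|$ satisfies $n_{t+1}\le(1-\eta_tL_t/2)n_t$. As $\eta_t\ge\gamma/\sqrt t$, we get $\sum g_t^2<\infty$, contradicting $u_t\to\infty$.

Hence $\eta_t\to c$ and $b_t\to1+\beta$. For $\beta=0$ we are done. For $\beta>0$ we use Poincaré's theorem [17, Chapter 8]: if the limiting characteristic roots have distinct moduli, a solution either vanishes eventually or has successive ratios tending to one of those roots. Here the roots are $-1$ and $-\beta$. Only $-1$ is possible for a run that is not geometric. ∎

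**Lemma 8.** *Almost no run is geometric.*

*Proof.* In a geometric run $V_t$ is bounded, so $b_t\to\infty$.

If $\beta=0$, then (7) forces $x_t=0$ for some $t$. Each $x_t$ is real analytic in $(x_1,v_0)$, and is nonzero when $x_1\ne0$ and $v_0$ is large. Its zero set is therefore null.

Let $\beta>0$. By (7), $M_t=o(M_{t-1})$, so $|m_t|<2^{-t}$ eventually. Write $S_t=(x_{t+1},m_t,V_t)$.

*Step 1: the tails lie on analytic surfaces.* Fix an integer $n\ge2$ and a large $T$. Given $(m_T,V_T)=(\mu,V)$ and a sequence $(m_t)_{t>T}$, set
$$g_t=\frac{m_t-\beta m_{t-1}}{1-\beta},\qquad x_t=(f')^{-1}(g_t),\qquad V_t=V+\sum_{T<j\le t}w_jg_j^2.$$
The remaining equations of the algorithm are
$$m_t=\sqrt{V_t}\,(x_t-x_{t+1})/A_t,\qquad t>T.$$

Since $A_t\to\infty$, for $T\ge T(n)$ the right side is a contraction of the unit ball of the norm $\sup_{t>T}2^t|m_t|$. This holds uniformly for complex $|\mu|<2^{-T}$ and $V$ in a complex neighborhood of $[1/n,n]$. The fixed point is therefore analytic in $(\mu,V)$, and it vanishes at $\mu=0$.

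We obtain an analytic graph $x_{T+1}=\Psi(\mu,V)$ over the rectangle $|\mu|<2^{-T}$, $1/n<V<n$. Every geometric run meets one of these countably many graphs.

*Step 2: an algebraic constraint from $m_0=0$.* Define
$$B_t^\pm(x,m,V)=\Big(x^\pm,\ \frac{m-(1-\beta)f'(x^\pm)}\beta,\ V-w_tf'(x^\pm)^2\Big),\qquad x^\pm=x\pm\frac{A_tm}{\sqrt V}.$$
Then $B_t^+(S_t)=S_{t-1}$. Let $Q$ be the denominator of $f'$, which has no real zero. Put $P_0=m$ and
$$P_t=V^{k_t}\,[Q(x^+)Q(x^-)]^{l_t}\,(P_{t-1}\circ B_t^+)\,(P_{t-1}\circ B_t^-).$$
This expression is even in $\sqrt V$. For suitable integers $k_t,l_t$ it is thus a polynomial in $(x,m,V)$. By induction, $P_t(S_t)=0$ on every run.

*Step 3: the constraint is non-trivial on each graph.* Suppose $P_T(\Psi(\mu,V),\mu,V)$ vanishes identically, and fix $V$. Near $\mu=0$, this function is a non-vanishing factor times the product, over all signs $\varsigma_1,\dots,\varsigma_T$, of the $m$-components of $B_1^{\varsigma_1}\circ\dots\circ B_T^{\varsigma_T}$. One of these analytic factors must vanish identically in $\mu$.

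Differentiate the corresponding sequence at $\mu=0$, and put $\varsigma_t=1$ for $t>T$. We obtain a bounded sequence with $\dot m_0=0$, $\dot m_T=1$ and
$$V^{-1/2}\dot m_t=-\varsigma_t\frac{\dot m_{t+1}-(1+\beta)\dot m_t+\beta\dot m_{t-1}}{(1-\beta)A_t},\qquad t\ge1.$$
The right side defines a compact operator on $\ell^\infty$, because $A_t\to\infty$. These $2^T$ operators have only countably many eigenvalues. But $V$ was arbitrary in an interval, which is a contradiction.

The pairs $(m_T,V_T)$ of the runs on each graph therefore form a null set. Their initializations are its image under the smooth map obtained from $\Psi$ and $B_1^+\circ\dots\circ B_T^+$, so they also form a null set. ∎

We now introduce coordinates near the threshold. Let $\psi$ be the analytic function near $0$ defined by
$$e^{\psi(a)}+\beta e^{-\psi(a)}=(1+\beta)(2e^{-a/2}-1),\qquad\psi(0)=0.$$
Put $\phi=-2\psi$, so that $\phi(a)=ca+O(a^2)$. With $a_t^0=(1+\Lambda p)/(ct)$, define
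$$
\begin{aligned}
a_t&=2\log(cu_t)-a_t^0,& y_t&=\log(V_t/V_{t-1}),& h_t&=\log(-m_t/m_{t-1}),\\
\varepsilon_t&=\varepsilon_t^0+a_t^0-a_{t-1}^0,\quad& D_t&=y_t-\varepsilon_t,& q_t&=\log(y_t/\varepsilon_t),
\end{aligned}
$$
and
$$\zeta_t=h_t-\psi(a_t)-\frac{\Lambda D_t-1/t}2-\frac{cD_t}{2(1-\beta)}.$$
The sequence $\varepsilon_t$ also satisfies the first two estimates of (5).

The symbol $R$ denotes any function of $(t,a,y,\zeta)$, for $(a,y,\zeta)$ in a fixed neighborhood of $0$, such that
$$|R|\le Cs(|a|+s),\qquad\|\nabla_{a,y,\zeta}R\|\le C(|a|+s),\qquad\text{where }s=|y|+|\zeta|+1/t.$$

**Lemma 9.** *When $|a_t|$, $y_t>0$, $|\zeta_t|$ and $1/t$ are small,*
$$\Delta a_t=D_{t+1},\qquad \Delta q_t=-\phi(a_t)+\kappa D_t+\frac{4\beta}{1+\beta}\zeta_t+R,\qquad \zeta_{t+1}=\beta\zeta_t+R.\tag{8}$$

*Proof.* The first identity follows from $u_t^2=V_t/A_t^2$. For the others, note that
$$g_t^2=\chi_t^2u_t^2(1-e^{-y_t}),\qquad m_t=\frac{(1-\beta)g_t}{1+\beta e^{-h_t}}.$$
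Because $f'$ is odd, $L_t$ is an analytic function of $(g_t^2,u_t,h_t)$. At the threshold $x_{t+1}=-x_t$ to leading order, so $L_t=1+\lambda\chi^2y_t/c^2+R$. Thus $j_t=\log L_t-a_t^0/2$ satisfies
$$2cj_t=\Lambda D_t-1/t+R.$$

Equation (7) and the definition of $y_t$ give the exact relations
$$e^{h_{t+1}}+\beta e^{-h_t}=(1+\beta)(2e^{j_t-a_t/2}-1),\qquad
\frac{e^{y_{t+1}}-1}{1-e^{-y_t}}=\frac{w_{t+1}}{w_t}\Big(\frac{e^{h_{t+1}}+\beta}{1+\beta e^{-h_t}}\Big)^2.$$
Write $\xi_t=h_t-\psi(a_t)$. These relations make $h_{t+1}$ and $\log(y_{t+1}/y_t)$ analytic functions of $a_t,y_t,\xi_t$ and finitely many schedule parameters of size $O(1/t)$. When all arguments except $a_t$ vanish, their values are $\psi(a_t)$ and $2\psi(a_t)$. Expanding in those other arguments gives
$$
\begin{aligned}
h_{t+1}&=\psi(a_t)+\beta\xi_t+(1-\beta)cj_t+R,\\
\log(y_{t+1}/y_t)&=2\psi(a_t)+\frac{4\beta}{1+\beta}\xi_t+4j_t-D_t+R.
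\end{aligned}
$$

In particular $\Delta D_t=R$, and hence
$$\xi_{t+1}=\beta\xi_t+(1-\beta)cj_t+\tfrac c2D_t+R.$$
Since $\xi_t=\zeta_t+cj_t+cD_t/(2-2\beta)+R$, this proves the equation for $\zeta$. The same substitution gives
$$\log(y_{t+1}/y_t)=-\phi(a_t)+\frac{4\beta}{1+\beta}\zeta_t+2cj_t+\Big(\frac{4\beta}{(1-\beta)^2}-1\Big)D_t+R.$$
Subtract $\log(\varepsilon_{t+1}/\varepsilon_t)=-1/t+O(t^{-2})$ to finish. ∎

Dropping the index $t$, define the energy $H$ and some auxiliary quantities:
$$
\begin{gathered}
K=\varepsilon(e^q-1-q),\qquad H=K+\int_0^a\phi,\qquad N=qD-K,\\
\sigma=y+\varepsilon,\qquad G=(H+t^{-5/2})^{1/2},\qquad\omega=G^{1/5}.
\end{gathered}
$$
For small $|a|$ we have
$$a^2\le CH,\qquad D^2\le C\sigma H,\qquad y\le2H+2\varepsilon,\qquad0\le N\le C\sigma\log(1+tH).\tag{9}$$
The last three bounds hold with $K$ in place of $H$. After division by a power of $\varepsilon$ they are elementary inequalities in $q$. For the last one, use $N=\varepsilon(qe^q-e^q+1)$ and treat $q\le1$ and $q>1$ separately.

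**Lemma 10.** *There is $\delta>0$ with the following property. Suppose $|a_t|,H_t,|\zeta_t|\le\delta$ on a time interval starting at $T\ge1/\delta$. Put $\vartheta=(1+\beta)/2$ and $\iota_t=\vartheta^{t-T}|\zeta_T|$. On that interval,*
$$|\zeta_t|\le\iota_t+C\sigma_t(|a_t|+\sigma_t),\qquad\sum_{t=i}^{j-1}\sigma_t=2p\log(j/i)+O(1).\tag{10}$$
*There are also functions $\widetilde H=H(1+O(\omega))$ and $I=O(\omega H)$ of $(t,a,q)$ such that*
$$\Delta\widetilde H=-\frac{2\nu}t\widetilde H+\frac{1-2\nu}tN+O(\omega\sigma G^2+\iota),\tag{11}$$
$$\Delta I\le D^2-\frac{2p}{3t}H+O(\omega\sigma G^2+\iota).\tag{12}$$
*The constants do not depend on the run or the interval.*

*Proof.* By (8), $\sigma_{t+1}/\sigma_t=1+O(\delta)$ and
$$|\zeta_{t+1}|\le\vartheta|\zeta_t|+C\sigma_t(|a_t|+\sigma_t).$$
Since $|\Delta a_t|\le\sigma_{t+1}$, the successive ratios of $\sigma_t(|a_t|+M\sigma_t)$ exceed $\sqrt\vartheta$ when $M$ is large and $\delta$ is small. Iteration gives the first part of (10). The second follows from $\sigma_t=2\varepsilon_t+a_t-a_{t-1}$.

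We now have $\Delta q=-\phi(a)+\kappa D+O(\sigma(|a|+\sigma)+\iota)$. The functions used below have bounded derivatives in $q_{t+1}$, including through $a_{t+1}=a_t+D_{t+1}$. We may therefore delete the $\iota$ term at a cost of $O(\iota)$.

By (9), we have $|a|\le CG$, $|D|\le C\sqrt\sigma\,G$ and $\sigma\le C\omega^4$. Moreover,
$$\sigma^2\le3\sigma|D|+4\varepsilon^2\le C\omega\sqrt\sigma\,G.$$
Thus
$$\Delta q=-\phi(a)+\kappa D+O(\omega\sqrt\sigma\,G)=-ca+O(\omega G).$$

Write $\equiv$ for equality up to $O(\omega\sigma G^2)$. The exact formulas
$$D_{t+1}=\frac{\varepsilon_{t+1}}{\varepsilon_t}\big[D+y(e^{\Delta q}-1)\big],\qquad K_{t+1}=\frac{\varepsilon_{t+1}}{\varepsilon_t}\big[K+D\Delta q+y(e^{\Delta q}-1-\Delta q)\big]$$
give $\Delta D=-cya+O(\omega\sigma G)$ and
$$\Delta K\equiv-D\phi(a)+\kappa D^2+\tfrac12c^2ya^2-K/t.$$
Using $\Delta a=D+\Delta D$, we also obtain
$$
\begin{aligned}
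\Delta{\textstyle\int_0^a}\phi&\equiv D\phi(a)-c^2ya^2+\tfrac c2D^2,\qquad&\Delta(aD)&\equiv D^2-cya^2,\\
\Delta(a^3)&\equiv3a^2D,&\Delta(aK)&\equiv KD-ca^2D.
\end{aligned}
$$

Set $I_1=aD+ca^3/3$ and $I_2=a(D-K)$. Both are $O(\omega H)$, as is $aD$. Since $D-K=\varepsilon q$,
$$\Delta I_1\equiv D^2-\frac pt\,ca^2,\qquad\Delta I_2\equiv\frac pt(K+N-ca^2),\qquad\Delta\big(H-\tfrac c2aD\big)\equiv\kappa D^2-\frac Kt.$$
Finally, take
$$\widetilde H=H-\frac c2aD-\kappa I_1+\frac{1-2\nu}pI_2,\qquad I=I_1-\frac23I_2.$$
Then (11) and (12) follow from $\kappa p=1-3\nu$, $N\ge0$ and $H/t\equiv(K+ca^2/2)/t$. ∎

For a convergent run that is not geometric, Lemma 7 gives $a_t,y_t,\zeta_t\to0$. Then $\Delta q_t\to0$, so $q_t=o(t)$ and $H_t\to0$. Thus Lemma 10 applies from some time on. Call such a run *locked* if $H_t=O(t^{-5/2})$.

**Lemma 11.** *If $\nu<1/2$, almost no run is locked.*

*Proof.* By the definition of $H$ and (10), every locked run satisfies
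$$|a_t|,|\zeta_t|\le M/t,\qquad|q_t|\le Mt^{-3/4}\qquad(t\ge T)$$
for some integers $M$ and $T$. Fix $M$, and take $T$ large in terms of $M$. Compare two such runs, and denote differences by bars. Put
$$z_t=\bar a_t\sqrt{c/\varepsilon_t},\qquad n_t^2=\bar q_t^2+z_t^2,\qquad k_t=\sqrt{cp/t}.$$
Then $\bar D_t=\varepsilon_t(1+O(t^{-3/4}))\bar q_t$. The differences of the remainders in (8) are $O(t^{-3/2}n_t+|\bar\zeta_t|/t)$.

Suppose $|\bar\zeta_t|<t^{-5/4}n_t$. Equation (8) gives
$$
\begin{aligned}
\bar q_{t+1}&=(1+\kappa p/t)\bar q_t-k_tz_t+O(t^{-5/4}n_t),\\
z_{t+1}&=k_t\bar q_t+\big(1+\tfrac1{2t}-k_t^2\big)z_t+O(t^{-5/4}n_t),\\
|\bar\zeta_{t+1}|&\le\vartheta|\bar\zeta_t|+O(t^{-3/2}n_t).
\end{aligned}
$$
Hence the supposed inequality persists at time $t+1$. Expanding the squares shows that
$$Q_t=n_t^2-\frac{\kappa p-\frac12+cp}{\sqrt{cpt}}\,\bar q_tz_t$$
satisfies
$$Q_{t+1}=Q_t\Big(1+\frac{\kappa p+1/2}t+O(t^{-5/4})\Big).$$
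Since $\kappa p+\frac12=\frac32(1-2\nu)>0$, this forces $n_t\to\infty$. But $n_t\to0$ for the two runs.

Therefore every pair satisfies $n_T\le T^{5/4}|\bar\zeta_T|$, and the triples $(a_T,q_T,\zeta_T)$ lie on a Lipschitz curve.

If $\beta>0$, the triple and the sign of $g_T$ determine $(x_1,v_0)$ smoothly, through the maps $B_t^+$. These initializations form a null set. If $\beta=0$, the pairs $(x_T,V_T)$ form a null set. The map $(x_1,v_0)\mapsto(x_T,V_T)$ is analytic, with nonzero Jacobian at $x_1=0$ for large $v_0$. Its preimages of null sets are therefore null. A countable union over $M$ and $T$ finishes the proof. ∎

The last lemma bounds the overshoot of a single AdaGrad spike.

**Lemma 12.** *Let $U_j\in(0,1]$ and $Z_j\in\mathbb R$, $j\in\mathbb Z$, satisfy $U_j^2=U_{j-1}^2+Z_j^2$ and $Z_{j+1}=(1-1/U_j)Z_j$. If the limits of $U_j$ satisfy $U_{-\infty}<U_{+\infty}$, then $U_{-\infty}+U_{+\infty}\le1$.*

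*Proof.* Write $r=U_{j-1}$, $u=U_j$, $e=u-r$ and $e'=U_{j+1}-u$. Define
$$F_j=(r-\tfrac12)^2+\tfrac12rZ_j^2+\tfrac12re^2\,\mathbf 1_{r\ge1/2}.$$
Substituting $Z_j^2=e(u+r)$ gives
$$2\Delta F_j=e^2\big(u+r\mathbf 1_{r<1/2}-1/u\big)+ue'^2\,\mathbf 1_{u\ge1/2}.$$
This is non-positive if $u<1/2$. If $u\ge1/2$, then $e'\le e(1-u)^2/u^2\le e(1-u)/u$, so
$$2\Delta F_j\le e^2(2u-2+r\mathbf 1_{r<1/2}).$$
For $r\ge1/2$ this is non-positive. For $r<1/2$, the bound $|Z_{j-1}|\le r$ gives $u^2\le r^2+(1-r)^2\le(1-r/2)^2$, and it is again non-positive.

Since $Z_j\to0$ at both ends, we get $(U_{+\infty}-\frac12)^2\le(U_{-\infty}-\frac12)^2$. The claim follows. ∎

## B. Proofs of the Main Results

### B.1 Proof of Theorem 3

By Lemma 8, for the three numbered claims it suffices to consider convergent runs that are not geometric. Put $E_t=t\widetilde H_t$. The term $\iota_t$ decays geometrically, so (11) and (9) give
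$$\Delta E=(1-2\nu)(E/t+N)+O\big(\omega\sigma(E+t^{-3/2})\big),\qquad0\le N\le C\sigma\log(1+E),\tag{13}$$
where $\omega_t\to0$. We use two consequences of (10):

- A sum of terms $o(\sigma_t)$ over $[i,j)$ is $o(1)(1+\log(j/i))$ as $i\to\infty$.
- For every $\gamma>0$, $\sum_{t\ge T}\sigma_tt^{-\gamma}=O(T^{-\gamma})$.

Also $x_t^2\sim g_t^2\sim\chi^2y_t/c^2$.

**The case $\nu>1/2$.** Dropping $N$ in (13) gives
$$E_{t+1}\le E_t\exp\big(-(2\nu-1)/t+o(\sigma_t)\big)+\sigma_tt^{-3/2}.$$
The products of these factors over $[i,j)$ are at most $C(i/j)^\gamma$, and the last term is summable. Thus $E_t\to0$. Hence $q_t\to0$ and $y_t\sim p/t$, which proves claim 3.

**The case $\nu=1/2$.** Here $1+E_{t+1}\le(1+E_t)(1+C\omega_t\sigma_t)$. This first gives $1+E_t=t^{o(1)}$, so $\omega_t=O(t^{-\gamma})$. The product of the factors then converges, and $E_t$ is bounded. Therefore $q_t$ is bounded and $|x_t|\asymp t^{-1/2}$.

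**The case $\nu<1/2$.** By Lemma 11 we may assume that the run is not locked. There are then arbitrarily large $i$ with $E_i\ge2i^{-3/2}$. As long as $E_t\ge t^{-3/2}$, equation (13) gives
$$\Delta\log E_t\ge(1-2\nu)/t-o(\sigma_t).$$
For large $i$, induction yields $E_t\ge\frac12E_i(t/i)^\gamma$ for all $t\ge i$. Hence $N/E=O(\sigma t^{-\gamma/2})$, and
$$\Delta\log E_t=\frac{1-2\nu}t+O\big(\sigma_t(\omega_t+t^{-\gamma/2})\big).\tag{14}$$
Summation gives $H_t=t^{-2\nu+o(1)}$. If $\nu<0$, this contradicts $H_t\to0$ and proves claim 1.

If $\nu>0$, then $\omega_t$ decays like a power of $t$, so the error in (14) is summable. Thus $t^{2\nu}H_t$ has a finite positive limit. By (9), $y_t=O(t^{-2\nu})$. For the lower bound, sum (12) over $[T,2T)$ and use (10):
$$\gamma T^{-2\nu}\le\sum_{t=T}^{2T-1}D_t^2\le\Big(\max_{T\le t\le2T}\sigma_t\Big)\sum_{t=T}^{2T-1}\sigma_t\le C\max_{T\le t\le2T}\sigma_t.$$
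Since $\varepsilon_t=o(t^{-2\nu})$, claim 2 follows.

**Local convergence.** Let $\nu>0$. For any $\gamma>0$, (9) gives $N/t\le\gamma\sigma H+C_\gamma\sigma/t$. After decreasing $\delta$ in Lemma 10, equation (11) yields
$$\widetilde H_{t+1}\le\widetilde H_t\exp\Big(-\frac{2\nu}t+\frac{\nu}{2p}\sigma_t\Big)+C\Big(\frac{\sigma_t}t+\iota_t\Big).\tag{15}$$
By (10), the products of these factors over $[i,j)$ are at most $C(i/j)^\nu$. Consequently
$$H_t\le C(H_T+|\zeta_T|+1/T)$$
up to and including the first time at which the hypotheses of Lemma 10 might fail.

Under (3), the numbers $|a_T|$, $H_T$, $|\zeta_T|$ and $1/T$ tend to zero with $\delta_0$. For $H_T$, use $K_T\le y_T+\varepsilon_T|q_T|$. If $\delta_0$ is small, the last display, (9) and the recursion for $\zeta_t$ show that the hypotheses never fail. The forcing in (15) is summable, so $H_t\to0$ and $x_t\to0$. ∎

### B.2 Proof of Theorem 1

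Lemma 6 gives boundedness, and convergence for $p\le0$. For $p>0$, choose $\lambda>0$ so large that $\nu<0$, and let
$$f'(x)=x+\frac{\lambda x^3}{1+\lambda x^2}.$$
With $s=\lambda x^2$, we have $f''=1+(3s+s^2)/(1+s)^2\in[1,17/8]$. By Theorem 3, almost no run tends to $0$. No run can have a nonzero limit, since its steps would eventually have one sign and size asymptotic to $\alpha_t$. In dimension $d$, take the sum of $d$ copies of $f$. ∎

### B.3 Proof of Remark 4

Choose $v_0$ with $\alpha_1/\sqrt{\theta_1v_0}=c$, and let $x_1=T^{-3}$. During the warm-up, $\rho_t=1$. As long as the gradients are at most $T^{-2}$ in absolute value, (1) gives $b_t=1+\beta+O(T^{-3})$.

Recurrence (7) with $b_t=1+\beta$ has a bounded fundamental matrix. Induction and variation of constants therefore give
$$m_t=(-1)^{t-1}(1-\beta^t)g_1+O(T^{-2}g_1),\qquad1\le t\le T,$$
which maintains the gradient bound. Also $\eta_T=c+O(1/T)$. So (3) holds for large $T$, and by continuity it holds for nearby initializations. The recursion from time $T$ on is unchanged, so the same $\delta_0$ applies. ∎

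### B.4 Proof of Theorem 5

Here $c=2$ and $\nu=(1+p)/3$. By Theorem 3 it suffices to show that $x_t\to0$ for almost every run. With $z_t=x_t/\chi_t$, the recursion is
$$u_t^2=\rho_tu_{t-1}^2+z_t^2,\qquad x_{t+1}=(1-1/u_t)x_t.$$
Let $u_-=\liminf u_t$ and $u_+=\limsup u_t$. We will show that both equal $1/2$, which gives $z_t\to0$.

**Step 1: removing a null set.** By Lemma 8, we may assume that $x_t\ne0$ for all $t$. The updates
$$(x,V)\mapsto(x,V+w_tx^2),\qquad(x,V)\mapsto\big((1-A_t/\sqrt V)x,V\big)$$
are injective and preserve the measure $dx\,dV/|x|$, away from $V=A_t^2$. By (5), the event
$$|1-u_t|\le t^{-p-2},\qquad1/t\le|x_t|\le\chi_tu_t$$
has measure $O(t^{-2}\log t)$. By the Borel–Cantelli lemma, we may assume that it occurs only finitely often.

**Step 2: $u_-\le1/2\le u_+\le1$.** If $u_+<1/2$, then $|x_t|$ grows geometrically, contradicting Lemma 6. If $u_->1/2$, then $u_t=O(\sqrt t)$ gives $|x_{t+1}|\le(1-\gamma/\sqrt t)|x_t|$. In that case $V_t$ is bounded and $u_t\to0$, again a contradiction.

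Since $|z_t|\le u_t$, (5) gives
$$u_{t+1}^2\le\rho_{t+1}u_t^2+(1+Ct^{-2})(1-u_t)^2.$$
The right side is convex in $u_t$. Evaluate it at $0$, $1/2$ and $1+t^{-3/2}$. Induction from a late time with $u_t\le1$ shows that eventually
$$u_t\le1+t^{-3/2},\qquad\text{and}\qquad u_t\ge\tfrac12\ \Longrightarrow\ u_{t+1}^2\le1-\frac p{2t}.\tag{16}$$

**Step 3: $u_-+u_+\le1$.** We may assume $u_->0$ and $u_+>1/2$. Fix $b\in(1/2,u_+)$ and times $t_n\to\infty$ with $u_{t_n}\to u_+$. Let $s_n$ be the last time before $t_n$ at which $u_t<b$. Then $s_n\to\infty$.

Along a subsequence, $(u_{s_n+j},z_{s_n+j})$ converges for every $j\in\mathbb Z$. The limit $(U_j,Z_j)$ satisfies the recursion of Lemma 12, with $u_-\le U_j\le u_+$ and $U_0\le b$.

On $(s_n,t_n]$, the sequence $|z_t|$ decays geometrically at a rate independent of $n$. Hence
$$u_{t_n}^2\le\max_{0\le i\le j}u_{s_n+i}^2+Ce^{-\gamma j}\qquad(j\ge1).$$
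It follows that $U_{+\infty}=u_+>U_{-\infty}$. Lemma 12 gives the claim.

**Step 4: the slow descent.** Suppose $u_-<b<1/2$, and put $\ell(u)=\log|1-1/u|$. We claim that
$$\int_b^{u_+}\ell(u)\,\frac{du}u\le0.\tag{17}$$

There are infinitely many $j$ with $u_{j-1}>b\ge u_j$. For each, choose $i<j$ with
$$u_{i-1}\le u_i>u_{i+1}>\dots>u_j.$$
Then $i\to\infty$ with $j$. By (5), $\varpi_t=\chi_t^2(1-\rho_t)\asymp1/t$ is eventually decreasing. So (1) gives
$$x_i^2\ge\varpi_iu_i^2>x_t^2\qquad(i<t\le j).\tag{18}$$
In particular $u_i>1/2$ and $|x_i|\ge1/i$. Step 1 and (16) now give $\ell_t:=\ell(u_t)=O(\log i)$ for $i\le t\le j$.

Among $\ell_i,\dots,\ell_{j-1}$, all negative terms precede the non-negative ones. Their sum is $\log|x_j/x_i|<0$. Since $\varepsilon_t^0$ is decreasing,
$$\sum_{t=i}^{j-1}\ell_t\varepsilon^0_{t+1}\le0.$$
Moreover, $2\log(u_t/u_{t+1})=\varepsilon^0_{t+1}-y_{t+1}$. When $\ell_t<0$, we have
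$$-\ell_ty_{t+1}\le-C\ell_tx_{t+1}^2\le C(x_t^2-x_{t+1}^2).$$
Telescoping and (18) yield
$$2\sum_{t=i+1}^{j-1}\ell_t\log\frac{u_t}{u_{t+1}}\le-\ell_i\varepsilon^0_{i+1}+Cx_{i+1}^2=O\Big(\frac{\log i}i\Big).$$

The sum is a Riemann sum for $\int_{u_j}^{u_{i+1}}\ell(u)\,d\log u$. Its mesh is $O(1/i)$, and the integrand is monotone with variation $O(\log i)$. So this integral is at most $o(1)$.

Finally, $u_j\to b$ and $\frac12-o(1)\le u_{i+1}\le u_++o(1)$. The function $\ell$ is non-positive and integrable on $[1/2,1)$. This proves (17).

**Step 5: conclusion.** Suppose $u_-<1/2$. By Step 3 and the identity $\ell(1-u)=-\ell(u)$,
$$\int_{u_-}^{u_+}\ell(u)\frac{du}u\ \ge\ \int_{u_-}^{1-u_-}\ell(u)\frac{du}u=\int_{u_-}^{1/2}\ell(u)\Big(\frac1u-\frac1{1-u}\Big)du>0,$$
where the value is $+\infty$ if $u_-=0$. This contradicts (17) as $b\downarrow u_-$. Hence $u_-=1/2$, and Step 3 gives $u_+=1/2$. ∎
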